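# THE WORST-CASE GAP BETWEEN STRUCTURED PARTITIONS AND VEHICLE ROUTES

Claude

*Autonomous unpublished manuscript*

When unit-demand customers are served from one depot by vehicles of different capacities, a lower bound for the routing cost is obtained by solving a partitioning problem in the customers' distances from the depot. For identical vehicles the error of this bound is at most $T$, the length of a shortest tour of the customers. We determine the worst-case error for mixed fleets, assuming symmetric metric distances and at most one trip per vehicle. With $k$ distinct capacities, the supremum of the error is exactly $kT$. If the number of customers, the number of vehicles, the ratio of the extreme capacities, or the ratio of the bound to $T$ is at most $x$, the supremum is $(1+o(1))\,T\ln x/\ln\ln x$ as $x\to\infty$. The upper bounds are constructive, and the matching examples lie in the Euclidean plane. Two of the constructions apply to every consecutive partition, and hence to all route costs that are nondecreasing and Lipschitz in the route length.

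*Subject classifications:* Transportation, vehicle routing: mixed fleets. Analysis of algorithms: structured partitions, worst-case bounds.

---

Structured partitioning problems often serve as relaxations of routing problems. One discards all information about a customer except its distance from the depot, and charges each group twice its average or twice its largest distance. Anily and Federgruen (1991, Example 13) show that both relaxations are *extremal* for an arbitrary fleet. They are solved by giving the farthest customers to the largest vehicle, the next ones to the second largest, and so on. The resulting values $V^1\le V^2$ are lower bounds for the optimal routing cost $R^*$.

How much can be lost in this relaxation? For identical vehicles, the tour partitioning argument of Haimovich and Rinnooy Kan (1985) gives $R^*\le V^1+T$, where $T$ is the length of a shortest tour of the customers. All of the discarded geometry is thus worth at most one tour. One might expect the same for mixed fleets, since the optimal partition is just as simple. The following example indicates why this fails.

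**Example 1.** Place many lightly populated sites on a circle around the depot, and a few heavily populated sites slightly farther out. Provide small vehicles that exactly cover the inner demand and large vehicles that exactly cover the outer demand. Each of the two subfleets must work its way around the circle, although a single tour visits all sites in little more than one circuit. With the parameters given in Section 6, $R^*-V^2$ approaches $2T$.

Our aim is to determine the worst case of $(R^*-V^i)/T$, $i=1,2$. For unit demands, symmetric metric distances and at most one trip per vehicle, we show that its supremum is:

i. exactly $k$, over fleets with at most $k$ distinct capacities;

ii. $(1+o(1))\ln x/\ln\ln x$, over instances with at most $x$ vehicles, or at most $x$ customers, or with capacities within a factor $x$ of each other;

iii. again $(1+o(1))\ln x/\ln\ln x$, over instances with $V^1\le xT$ and no restriction on the fleet.

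The answers are the same for the Euclidean plane and for general metrics.

The worst-case theory of tour partitioning has been developed mainly for a common capacity. See Altinkemer and Gavish (1990) and Li and Simchi-Levi (1990), and the improvements of Bompadre, Dror and Orlin (2006) and Blauth, Traub and Vygen (2023). Gørtz et al. (2016) and Li (2026) allow different vehicle speeds and minimize the makespan. Fixed fleets with different capacities have a large computational literature, which goes back to Taillard (1999).

The work closest to ours is that of Anily and Federgruen (1990a, b, 1991), who establish the asymptotic accuracy of the partitioning bounds for planar instances under probabilistic assumptions. The upper bound in i is a direct application of the Haimovich–Rinnooy Kan argument. To our knowledge, its tightness for $k\ge2$, and both directions of ii and iii, are new.

Section 1 fixes the notation. Sections 2–5 give one upper bound each, and Section 6 gives a single family of instances that matches all four. Section 7 treats general route costs, and Section 8 discusses related questions.

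## 1. NOTATION

The customers $X=\{x_1,\dots,x_N\}$ and the depot lie in a space with a symmetric distance $d$ that satisfies the triangle inequality. Points may coincide. The *attribute* $r(x)$ of a customer is its distance from the depot. We write $r_i=r(x_i)$ and assume $r_1\le\dots\le r_N$. "Lowest" and "highest" refer to this numbering.

Let $R(S)$ be the length of a shortest closed route through the depot and $S\subseteq X$. Let $T$ be the length of a shortest closed tour of $X$, without the depot. All our upper bounds remain valid when $T$ is the length of any given tour of $X$, and the routes are then found in time polynomial in $N$.

There are $L$ vehicles, with integer capacities $1\le M_1\le\dots\le M_L$ whose sum is at least $N$. Each makes at most one trip, and $R^*$ is the least total length of routes serving all customers. Let $k$ be the number of distinct capacities and $\rho=M_L/M_1$.

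The *extremal partition* $\chi^*$ fills the vehicles in decreasing order of capacity with the customers in decreasing order of index, until no customer remains. Only its lowest group can have slack. Let $V^1$ be twice the sum of the mean attributes of its groups, and $V^2$ twice the sum of their largest attributes. Then

$$V^1\le V^2\le R^*.$$

Indeed, for every $t$, no feasible partition has fewer groups containing an attribute above $t$ than $\chi^*$ has. Integrating over $t$ gives the second inequality.

A partition $\chi=\{X_1,\dots,X_n\}$ is *consecutive* if each group consists of customers with successive indices. We number its groups from lowest to highest, and put

$$m_l=|X_l|,\qquad P_l=m_1+\dots+m_l,\qquad a_l=r_{P_{l-1}+1},\qquad b_l=r_{P_l},\qquad W=2\sum_{l=1}^n a_l .$$

We also call $l$ a vehicle of *size* $m_l$.

**Definition 1.** A *routing* of $\chi$ is a partition $\{S_1,\dots,S_n\}$ of $X$ with $|S_l|=m_l$ for all $l$. Its *excess* is

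$$E=\sum_{l=1}^n\bigl(R(S_l)-2a_l\bigr)^+ .$$

A routing respects any capacities that $\chi$ respects. Since $W\le V^1$ for $\chi^*$, every routing of $\chi^*$ gives

$$R^*\le V^1+E. \tag{1}$$

A *path* is an ordering of a set of customers. Its subsets inherit the ordering, with no increase in length. An *interval* is a set of successive customers on the path. The *hull* of a subset $S$ is the smallest interval containing it, and $\operatorname{sp}(S)$ is the length of the path along that hull. Visiting $S$ in path order shows that

$$R(S)\le 2\max_{x\in S}r(x)+\operatorname{sp}(S). \tag{2}$$

The *variation* of a path is the sum of $|r(x)-r(y)|$ over its edges $xy$. It is at most the length of the path. Throughout, $B\ge2$ is an arbitrary integer.

## 2. WHEN THERE ARE FEW VEHICLE TYPES

We begin by applying tour partitioning to each type separately.

**Theorem 1.** $R^*\le V^1+kT$.

**Proof.** Fill the slack of the lowest group of $\chi^*$ with dummy customers located at $x_1$. This leaves $T$ unchanged and does not increase $V^1$.

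Let $Y$ be the union of the groups of a given capacity $M$. Arrange $Y$ in the cyclic order of the tour, and cut it into arcs of $M$ customers, starting at a uniformly random position. Join both ends of each arc to the depot. Each customer begins an arc with probability $1/M$ and ends one with probability $1/M$. The expected length is therefore at most $T+(2/M)\sum_{x\in Y}r(x)$. Sum over the capacities and delete the dummies. ∎

## 3. WHEN THE NUMBER OF GROUPS IS BOUNDED

To do better when there are many types, vehicles of different types must exchange customers. Fix a consecutive partition $\chi$ and a path through $X$ of length $\ell>0$, and let $\delta=\ell/n$.

We regard the attributes as heights along the path and raise a water level, as in the immersion method of Vincent and Soille (1991). Vehicles are loaded in the flooded valleys. A route may pass over an earlier one only if the valley is very short or has since moved to a higher length class. This use of geometric classes resembles the logarithmic method of Bentley and Saxe (1980).

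At stage $i$, the customers $x_1,\dots,x_i$ are *flooded* and the vehicles with $P_l\le i$ are *released*. We use the following terms.

- A *valley* is a maximal interval of flooded customers.
- A valley has *rank* $0$ if its length is less than $\delta$, and rank $j\ge1$ if its length is in $[\delta B^{j-1},\delta B^j)$. A set $S_l$ permanently receives the rank that its valley has when the set is chosen.
- A *block* of a valley of rank $j\ge1$ is a maximal interval of assigned customers in that valley that contains a set of rank $j$. Valleys of rank $0$ have no blocks.
- The *cells* of a valley are the maximal intervals that remain when its blocks are removed.

**Flooding Algorithm (FA)**

*Step 0.* No customer is assigned; $i:=1$.

*Step 1 (stage $i$).* While there are a released, unloaded vehicle $l$ and a cell with at least $m_l$ unassigned customers, load $l$ with the set $S_l$ of the first $m_l$ unassigned customers counted from one end of that cell. If the valley has a block, use an end adjacent to a block.

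*Step 2.* If $i<N$, set $i:=i+1$ and return to Step 1.

*Step 3.* List the unassigned customers in path order, and cut the list into successive sets for the unloaded vehicles.

The first lemma limits the overlap of the routes. The second limits the number of vehicles kept waiting.

**Lemma 1.** *Throughout Steps 1 and 2:*

a. *sets of the same positive rank have disjoint hulls;*

b. *every valley has at most $B$ cells.*

**Proof.** a. Once a set is chosen, its hull consists of assigned customers. Suppose that a set of rank $j\ge1$ is being chosen. An earlier set of rank $j$ either lies in another valley or has its hull inside a block. The new hull lies inside a cell.

b. This is clear for rank $0$. We claim that a valley of rank $j\ge1$ and length $\lambda$ has at most $\lambda/(\delta B^{j-1})$ blocks. This quantity is at least $1$, so creating the first block preserves the claim.

If a block already exists, the end customer of the cell next to that block is unassigned, by maximality of the block. The new set contains this customer. Its hull therefore joins the block, and the number of blocks does not increase.

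Flooding $x_i$ unites this unassigned customer with at most two valleys. A constituent of lower rank than the new valley contains no set of the new rank. Hence the blocks of the new valley are those of its constituents of equal rank. The new length is at least the sum of their lengths, so the claim is preserved.

Since $\lambda<\delta B^j$, there are at most $B-1$ blocks, and thus at most $B$ cells. ∎

**Lemma 2.** *At the end of stage $i$, let $e_i$ be the number of valleys and $g_i$ the number of released, unloaded vehicles. Then $g_i\le Be_i$.*

**Proof.** Suppose that $g_i>0$, and let $m$ be the smallest size of these vehicles. The released vehicles have total size at most $i$, so at least $g_im$ flooded customers are unassigned. They lie in at most $Be_i$ cells. Each cell contains fewer than $m$ of them, because Step 1 has stopped. ∎

**Theorem 2.** *If $X$ has a path of length $\ell$, then every consecutive partition into $n$ groups has a routing with*

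$$E\le(\log_B n+2B+5)\,\ell .$$

*In particular, this holds with $T$ in place of $\ell$.*

**Proof.** If $\ell=0$, the partition itself has excess $0$. Otherwise apply the FA. Let $\tau(l)\ge P_l$ be the stage at which $l$ is loaded, with $\tau(l)=N$ for Step 3. By (2),

$$R(S_l)-2a_l\le 2(r_{\tau(l)}-b_l)+2(b_l-a_l)+\operatorname{sp}(S_l). \tag{3}$$

All three terms are nonnegative, and we sum them separately.

For $i<N$, each valley is incident to an edge of the path with exactly one flooded end. An edge $x_px_{p'}$ with $p<p'$ is of this kind exactly when $p\le i<p'$. Thus $\sum_{i<N}e_i(r_{i+1}-r_i)$ is at most the variation of the path. By Lemma 2,

$$\sum_l(r_{\tau(l)}-b_l)=\sum_{i<N}g_i(r_{i+1}-r_i)\le B\ell .$$

Next, $\sum_l(b_l-a_l)\le r_N-r_1\le\ell$.

Finally, the sets of rank $0$ have total span at most $n\delta=\ell$. There are at most $1+\log_Bn$ positive ranks, and each contributes at most $\ell$ by Lemma 1a. The sets of Step 3 have disjoint hulls and contribute at most $\ell$. Substitution in (3) completes the proof. ∎

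## 4. WHEN THE RADIAL COST IS BOUNDED

We now replace $n$ by $W/T$, which removes all reference to the fleet. The idea is to cut the tour into pieces that are short compared with their distance from the depot, and to apply the FA to each piece.

For an ordered list $F$ of vehicles, let $m(F)$ be their total size and $p_l(F)$ the total size of those preceding $l$. If $|Y|\ge m(F)$, let $a_l(Y,F)$ be the $(p_l(F)+1)$st smallest attribute in $Y$. Sublists inherit the order of $F$.

**Lemma 3.** *Let $m(F)=|Y|$, and let $Y$ be the disjoint union of $Y_1,\dots,Y_s$. Then $F$ can be divided into sublists $F_0,F_1,\dots,F_s$ such that $F_0$ has at most $s$ vehicles and, for $j\ge1$,*

$$m(F_j)\le|Y_j|,\qquad a_l(Y_j,F_j)\le a_l(Y,F)\quad(l\in F_j).$$

**Proof.** Go through $F$ in order, marking customers. At the turn of $l$, at most $p_l(F)$ customers are marked. The lowest unmarked customer therefore has attribute at most $a_l(Y,F)$. Suppose that it lies in $Y_j$.

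If $Y_j$ has at least $m_l$ unmarked customers, mark the lowest $m_l$ of them and put $l$ in $F_j$. The attribute just mentioned is then $a_l(Y_j,F_j)$. Otherwise mark all of $Y_j$ and put $l$ in $F_0$. The latter happens at most once for each $j$. ∎

We also use randomly shifted geometric classes, a standard device (see, e.g., Goemans and Kleinberg 1998). Fix $q>1$ and let $u$ be uniform on $[0,1)$. The *rings* are the sets $\{x:q^{j+u}<r(x)\le q^{j+1+u}\}$, $j\in\mathbb Z$, together with $\{x:r(x)=0\}$. At most $N+1$ divisions into rings occur as $u$ varies, so an algorithm can try them all.

**Lemma 4.** *For any two customers $x$ and $y$,*

$$\min\{r(x),r(y)\}\Pr[x\text{ and }y\text{ lie in different rings}]\le d(x,y)/\ln q .$$

**Proof.** We may assume that $0<r(x)\le r(y)$. The probability is at most $\ln(r(y)/r(x))/\ln q$, and $r(x)\ln(r(y)/r(x))\le r(y)-r(x)\le d(x,y)$. ∎

**Theorem 3.** *If $T>0$, every consecutive partition has a routing with*

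$$E\le\bigl(\log_B(1+W/T)+2B+41\bigr)\,T .$$

**Proof.** If $r_1\ge T/2$, then $n\le W/T$ and Theorem 2 applies. Assume that $r_1<T/2$, and take $q=3$.

Delete from the tour one edge at $x_1$ and all edges between different rings. This leaves arcs, each within one ring. Join both ends of every arc to the depot. For each ring $Z$ we obtain a closed walk through $Z$ and the depot, of length $D_Z$, say. A deleted edge $xy$ has been replaced by edges of total length $r(x)+r(y)\le d(x,y)+2\min\{r(x),r(y)\}$. By Lemma 4 we can fix $u$ so that

$$\sum_ZD_Z\le T+2r_1+2T/\ln3\le4T. \tag{4}$$

Put $S_l=X_l$ for every group that meets more than one ring. Groups and rings both consist of successive indices, so each ring meets at most two such groups. By (4), their routes have total length at most $8T$. Groups located entirely at the depot are also kept, at no cost.

Now consider a ring $Z$ with attributes in $(\sigma,3\sigma]$. Let $Y$ be the union of the groups contained in $Z$, and $F$ the list of their vehicles. Then $a_l(Y,F)=a_l$ for $l\in F$.

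By deleting edges, an arc of length $\lambda$ can be cut into at most $1+\lambda/\sigma$ pieces of length at most $\sigma$. The number $s$ of pieces in $Z$ thus satisfies $s\sigma\le D_Z$. Apply Lemma 3, with $Y_j$ the part of $Y$ in the $j$th piece. Reserve the $m(F_j)$ lowest customers of $Y_j$ for $F_j$.

The vehicles of $F_0$ take the unreserved customers of $Y$ in successive sets along the closed walk. By (2), their routes have total length at most $D_Z+6\sigma s\le7D_Z$. Over all rings this is at most $28T$.

It remains to serve the reserved customers. Let $j$ now range over the pieces of all rings, with lengths $\ell_j$ and with $n_j$ vehicles in $F_j$. Apply Theorem 2 to each piece with $n_j>0$. Since $a_l(Y_j,F_j)\le a_l$, the piece contributes at most $(\log_B(1+n_j)+2B+5)\ell_j$ to $E$.

We have $\sum_j\ell_j\le T$. Also $\ell_j\le a_l$ for all $l\in F_j$, so $\sum_j\ell_jn_j\le W$. Concavity of the logarithm gives

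$$\sum_j\ell_j\log_B(1+n_j)\le T\log_B(1+W/T).$$

Adding $(2B+5)T$, $8T$ and $28T$ proves the theorem. ∎

## 5. WHEN THE CAPACITY RATIO IS BOUNDED

The next lemma shows that vehicles whose sizes are within a factor $B$ of each other can share a single pass along the path. The additional cost is proportional to the *variation* of the path, rather than its length. The proof splits the path at its highest point, as in the Cartesian tree of Vuillemin (1980). Write $\operatorname{osc}(I)=\max_Ir-\min_Ir$.

**Lemma 5.** *Let $Y$ be a path, and let $F$ be a list of vehicles with $m(F)=|Y|$ and all sizes in $[m,Bm]$. Then $Y$ can be partitioned into intervals $I_l$ with $|I_l|=m_l$, $l\in F$, such that*

$$\sum_{l\in F}\Bigl(\min_{I_l}r-a_l(Y,F)\Bigr)^+\le2B\sum_{l\in F}\operatorname{osc}(I_l).$$

**Proof.** We use induction on the number of vehicles, the empty case being trivial. Let $z$ be the highest customer of $Y$. Let $Y_1$ be the part of the path up to $z$ and $Y_2$ the part from $z$ on. Both include $z$.

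Go through $F$ in order. At the turn of $l$, choose a side $Y_j$ containing the lowest unmarked customer. If it has *more* than $m_l$ unmarked customers, mark the lowest $m_l$ of them and put $l$ in $F_j$. The customer $z$ is never marked and $m(F)=|Y|$, so the test eventually fails. Let $v$ be the first vehicle for which it does. By symmetry, assume that this happens on side 1. Put all vehicles after $v$ in $F_2$.

The number $h=|Y_1|-m(F_1)$ satisfies $1\le h\le m_v$. Let $I_v$ consist of the $m_v$ customers that follow the first $m(F_1)$ on the path. It contains the last $h$ customers of $Y_1$, including $z$. The remaining intervals $Y_j'=Y_j\setminus I_v$ have $|Y_j'|=m(F_j)$.

We first verify that

$$\min_{I_v}r\le a_v(Y,F),\qquad a_l(Y_j,F_j)\le a_l(Y,F)\quad(l\in F_j,\ j=1,2). \tag{5}$$

For $l$ before $v$, the argument of Lemma 3 applies. At the turn of $v$, the lowest unmarked customer has attribute at most $a_v(Y,F)$ and is the $h$th highest in $Y_1$. Any $h$ customers of $Y_1$ include one that is no higher, which gives the first inequality. For $l$ after $v$,

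$$p_l(F_2)=p_l(F)-m(F_1)-m_v\le p_l(F)-|Y_1|.$$

Hence at least $p_l(F_2)+1$ of the $p_l(F)+1$ lowest customers of $Y$ lie in $Y_2$. This proves (5).

Next we estimate the effect of deleting $I_v$, which can only raise the numbers $a_l(\cdot,F_j)$. Let $c(t)$ and $c'(t)$ count the attributes not exceeding $t$ in $Y_j$ and $Y_j'$, respectively. Then

$$a_l(Y_j,F_j)\le t<a_l(Y'_j,F_j)\quad\text{if and only if}\quad c'(t)\le p_l(F_j)<c(t).$$

We have $c(t)-c'(t)\le Bm$, and the numbers $p_l(F_j)$ are at least $m$ apart. So at most $B$ vehicles satisfy this condition. None does if $t<\min_{I_v}r$ or $t\ge r(z)$. Integration over $t$ yields

$$\sum_{l\in F_j}\bigl(a_l(Y_j',F_j)-a_l(Y_j,F_j)\bigr)\le B\operatorname{osc}(I_v),\qquad j=1,2. \tag{6}$$

Apply the induction hypothesis to $(Y_1',F_1)$ and $(Y_2',F_2)$, and combine it with (5) and (6). ∎

**Theorem 4.** *A consecutive partition with $m_2\le\dots\le m_n\le\rho m_2$, and in particular $\chi^*$, has a routing with*

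$$E\le(\log_B\rho+4B+4)\,T .$$

**Proof.** Keep $S_1=X_1$, for which $R(S_1)\le2a_1+T$. Classify the other groups by the value of $\lfloor\log_B(m_l/m_2)\rfloor$. There are at most $1+\log_B\rho$ classes, each consisting of successive groups.

Open the tour into a path, and apply Lemma 5 to the union $Y$ of each class, in path order. Here $a_l(Y,F)=a_l$. By (2),

$$R(I_l)-2a_l\le2\Bigl(\min_{I_l}r-a_l\Bigr)^++2\operatorname{osc}(I_l)+\operatorname{sp}(I_l).$$

The class therefore contributes at most $T$ plus $4B+2$ times the variation of $Y$.

The variation of $Y$ is at most the variation, along the whole path, of the attributes truncated to $[\min_Yr,\max_Yr]$. For different classes these ranges have disjoint interiors. The truncated variations thus sum to at most the variation of the whole path, which is at most $T$. ∎

## 6. THE EXACT WORST CASE

We now make Example 1 precise and extend it to $K$ circles.

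**Example 2.** Fix integers $K\ge1$ and $w\ge4$, and let $Q=Kw^2$. For $c=1,\dots,K$ put

$$\nu_c=w^2Q^{K-c},\qquad \lambda_c=2\pi/\nu_c,\qquad s_c=(wQ)^{c-1},\qquad z_c=\frac w2\sum_{b<c}\lambda_b .$$

The depot is the origin of the Euclidean plane. Class $c$ has $\nu_c$ sites on the circle of radius $1+z_c$, at the angles that are multiples of $\lambda_c$. Each of these sites has $s_c$ customers. There are $\nu_c/w$ vehicles of type $c$, each of capacity $ws_c$.

**Lemma 6.** *In Example 2, each of $N$, $L$, $\rho$ and $V^1/T$ is at most $(Kw^3)^K$, and*

$$R^*-V^2\ge\frac{w-3}{w+2}\,KT .$$

**Proof.** Since $\lambda_{c+1}=Q\lambda_c$,

$$z_c\le\frac{w\lambda_c}{2(Q-1)}\le\frac{\lambda_c}{Kw}<1. \tag{7}$$

Following the unit circle, with a radial detour to each outer site, gives

$$T\le2\pi+2\sum_c\nu_cz_c\le2\pi(1+2/w). \tag{8}$$

The partition $\chi^*$ gives class $c$ to the vehicles of type $c$. Hence each such vehicle contributes $2(1+z_c)$ to $V^1=V^2$. The total capacity is $N$, so every vehicle is full in every feasible solution. We claim that every set $S$ of $ws_c$ customers has

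$$R(S)\ge2(1+z_c)+(w-3)\lambda_c. \tag{9}$$

If $S$ contains a customer of a class above $c$, then $R(S)\ge2(1+z_{c+1})=2(1+z_c)+w\lambda_c$.

Otherwise let $\phi=(w-1)\lambda_c$, so that $\phi<2\pi/w\le\pi/2$. The number of customers of classes $1,\dots,c$ in a half-open sector of angle $\phi$ is

$$(w-1)\sum_{b\le c}Q^{c-b}s_b=(w-1)s_c\sum_{b\le c}w^{b-c}<ws_c .$$

So $S$ lies in no such sector. As $\phi<\pi/2$, two customers of $S$ must subtend an angle of at least $\phi$ at the depot. Both have attribute at least $1$, so their distance is at least

$$2\sin(\phi/2)\ge\phi(1-\phi^2/24)\ge\phi(1-1/w)\ge(w-2)\lambda_c .$$

Thus $R(S)\ge2+(w-2)\lambda_c$. Since $2z_c\le\lambda_c$ by (7), inequality (9) follows.

Summing (9) over the vehicles gives $R^*-V^2\ge2\pi K(w-3)/w$. Together with (8), this is the asserted gap.

Finally, $N=w^2Q^{K-1}\sum_cw^{c-1}\le(wQ)^K$, while $L\le N$ and $\rho=s_K\le N$. The sites of class 1 form a regular polygon with at least 16 vertices, so $T\ge6$. By (7), $V^1\le4L$, and hence $V^1/T\le N$. ∎

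**Theorem 5.** *Let $i=1$ or $2$, and consider instances with $T>0$, either in arbitrary metrics or in the Euclidean plane.*

a. *The supremum of $(R^*-V^i)/T$ over instances with at most $K$ distinct capacities is $K$.*

b. *Let $p$ be any one of $N$, $L$, $\rho$ and $V^1/T$. The supremum of $(R^*-V^i)/T$ over instances with $p\le x$ is*

$$(1+o(1))\frac{\ln x}{\ln\ln x}\qquad(x\to\infty).$$

**Proof.** a. Use Theorem 1, and let $w\to\infty$ in Lemma 6.

b. The partition $\chi^*$ has $n\le\min\{N,L\}$ and $W\le V^1$. Apply (1) and Theorem 2, 3 or 4 with $B=\lceil\ln x/(\ln\ln x)^2\rceil$. Then $\log_B(1+x)=(1+o(1))\ln x/\ln\ln x$, while $B=o(\ln x/\ln\ln x)$.

Conversely, take $w=4+\lfloor\ln K\rfloor$ in Lemma 6, and let $K$ be the largest integer with $(Kw^3)^K\le x$. Then $K=(1+o(1))\ln x/\ln\ln x$ and $(w-3)/(w+2)\to1$. ∎

Table I collects the bounds.

**Table I.** The Error $R^*-V^1$ in Units of $T$

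| Parameter bounded by $x$ | Upper bound (any integer $B\ge2$) | Supremum |
|---|---|---|
| Distinct capacities ($x$ an integer) | $x$ | $x$ |
| Vehicles or customers | $\log_Bx+2B+5$ | $\sim\ln x/\ln\ln x$ |
| $V^1/T$ | $\log_B(1+x)+2B+41$ | $\sim\ln x/\ln\ln x$ |
| Capacity ratio | $\log_Bx+4B+4$ | $\sim\ln x/\ln\ln x$ |

## 7. APPLICATIONS

The excess gives no credit for routes shorter than $2a_l$. For this reason our bounds carry over to nonlinear costs.

**Example 3 (General Route Costs).** Let a route of length $\theta$ with $m$ customers cost $f(\theta,m)$, where

$$0\le f(\theta',m)-f(\theta,m)\le\kappa(\theta'-\theta)\qquad(\theta'\ge\theta\ge0). \tag{10}$$

The number of routes may be fixed or variable. Let $R_f^*$ be the optimal cost. Replacing each route length by twice the mean, or twice the largest, attribute gives partitioning problems $\mathbf P^1$ and $\mathbf P^2$, with values $V_f^1\le V_f^2\le R_f^*$.

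By Theorem 7 of Anily and Federgruen (1991), $\mathbf P^2$ has a consecutive optimal partition whenever $f$ is nondecreasing in $\theta$. By their Lemma 1, so does $\mathbf P^1$ if $f$ is also concave in $\theta$.

**Corollary 1.** *Assume (10) and $T>0$, and let $\chi$ be a consecutive optimal partition for $\mathbf P^i$, with $n$ groups. There is a routing of $\chi$, constructed without further reference to $f$, whose cost is at most*

$$V_f^i+\kappa T\min\bigl\{\log_Bn+2B+5,\ \log_B(1+W/T)+2B+41\bigr\}.$$

**Proof.** By (10), a routing costs at most $\sum_lf(2a_l,m_l)+\kappa E\le V_f^i+\kappa E$. Apply Theorem 2 or 3. ∎

For a fixed number of groups and fixed capacities, one partition is optimal for all extremal costs (Anily and Federgruen 1991, Theorem 1b). A single set of routes therefore satisfies Corollary 1 for all extremal costs obeying (10).

**Example 4 (Inventory Routing).** In the one-warehouse model of Anily and Federgruen (1990b), each demand point has rate $\mu$ and holding cost $h^+$. A trip has fixed cost $c$ and carries at most $b$ units, and a region receives at most $f^*$ trips per unit of time. For $m\le bf^*/\mu$, the cost of a region is

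$$f(\theta,m)=\min\left\{\frac{h^+\mu mt}{2}+\frac{\theta+c}{t}:\ \frac1{f^*}\le t\le\frac b{\mu m}\right\}.$$

This is a minimum of affine functions of $\theta$ with slopes in $(0,f^*]$. It is thus concave and satisfies (10) with $\kappa=f^*$. With $n$ regions of arbitrary capacities, the FA yields regions whose cost exceeds $V^1_f$ by at most $f^*T(\log_Bn+2B+5)$. No distributional assumption is needed.

## 8. RELATED PROBLEMS

The error may also be measured against $R(X)$, the shortest tour that includes the depot. All upper bounds remain valid, since $T\le R(X)$. In Example 2 we have $R(X)\le T+2\le 4T/3$, so the orders of growth in Theorem 5 are unchanged.

Although no fixed number of tours closes the gap, the relative error is controlled uniformly over all fleets. By Theorem 3, as $x=V^1/T\to\infty$,

$$\frac{R^*}{V^1}\le1+(1+o(1))\frac{\ln x}{x\ln\ln x}.$$

Thus $T=o(V^1)$ by itself guarantees asymptotic accuracy, however the capacities vary.

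Theorems 2 and 3 hold for all consecutive partitions, whereas Theorem 4 uses monotonicity of the group sizes to separate the attribute ranges of the classes. We do not know whether an excess of $O(T\ln\rho/\ln\ln\rho)$ is attainable for every consecutive partition whose sizes are within a factor $\rho$ of each other.
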